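# Frobenius Norm Estimation for Tensor Trains using Guided Khatri-Rao Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive rounding in the tensor train (TT) format depends on cheap estimates of Frobenius norms. Al Daas, Ballard, Grigori, Martinez Aguilar, Saibaba, and Verma obtain them from a Khatri-Rao product (KRP) of $d$ Gaussian matrices, which needs a number of columns at least exponential in $d$. We keep the form of their estimator, its unbiasedness, and its order of cost, but draw the factors from Gaussian distributions tilted by a small pilot sketch. Relative error $\varepsilon$ with probability $1-\delta$ then requires only
$$\ell=O\!\left(\frac{d\,\ln(2/\delta)}{\ln(1+\varepsilon\sqrt d)}\right)$$
columns. For fixed $\delta$, this is $O(\sqrt d/\varepsilon)$ at high accuracy and $O(d/\ln d)$ at constant accuracy. Both rates improve on the $O(d/\varepsilon^2)$ bound for TT-structured sketches. We also prove that both are optimal among rank-independent bounds for algorithms that access the cores through left and right contractions with vectors.

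## 1. Introduction

The tensor train format [13] stores a $d$-way array as a chain of $d$ small cores. Arithmetic in this format inflates the ranks, so computations alternate with a compression step called rounding. To round to a relative tolerance, one needs the norm of the input and the norm of the error. With mode sizes $n$ and ranks $r$, computing either exactly takes $O(dnr^3)$ operations, as much as deterministic rounding itself.

This paper is about estimating such norms. Al Daas et al. [1, Section 3.4] prove that a KRP $\Omega$ of $d$ Gaussian matrices with $\ell$ columns satisfies
$$\Pr\left\{\Big|\tfrac1\ell\|A\Omega\|_F^2-\|A\|_F^2\Big|\le\varepsilon\|A\|_F^2\right\}\ge1-\delta \tag{1.1}$$
when $\ell\ge C_d\max\{\varepsilon^{-1}\ln^d(2/\delta),\,\varepsilon^{-2}\ln^2(2/\delta)\}$, where $C_d=d^{O(d)}$. For Gaussian factors, exponential growth in $d$ cannot be avoided [2, 11]. We show that it disappears when the factors are drawn from a distribution that depends on $A$.

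**Contributions.**

1. We construct a random KRP with isotropic columns, using two passes over the cores of $A$ (Sections 3.1 and 3.2).
2. We prove (1.1) for this KRP when $\ell\ge16d\,(4+\ln(1/\delta))/\ln(1+\varepsilon\sqrt d)$, with no assumption on the ranks, spectrum, or conditioning (Section 3.3).
3. We prove that every algorithm based on left and right core contractions needs $\Omega(\sqrt d/\varepsilon+d/\ln d)$ of them per core in the worst case (Section 4). For fixed $\delta$, this matches the upper bound when $\varepsilon\le d^{-1/2}$, and when $\varepsilon\ge d^{-1/2+\eta}$ with fixed $\eta>0$. Between these ranges a gap of at most $O(\ln d)$ remains.

**Related Work.** Sharper bounds for KRPs with independent factors appear in [2, 4, 11], and quaternion factors are studied in [9]. All are exponential in $d$. Recursive sketches [2] and TT-structured sketches [3, 7, 8] avoid this growth by giving up the KRP structure. The guarantee of Cazeaux, Dupuy, and Figueroa Justiniano [8] amounts to $O(d\varepsilon^{-2}\ln(2/\delta))$ contractions per core. Deflation reduces $\varepsilon^{-2}$ to $\varepsilon^{-1}$ for unstructured vectors [12]. Bujanović, Kressner, and Olić [7] obtain this rate under a spectral tail condition with TT vectors of rank about $d$, which amounts to $O(d/\varepsilon)$ contractions per core. Our estimator uses no deflation.

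Sampling a tensor train one mode at a time is due to Ferris and Vidal [10], and Senellart and Emeriau [15] give a version with Gaussian product vectors. Both use exact marginals, whose computation would already give the norm. Woodruff and Zandieh [16] use sketches to guide mode-by-mode sampling from tensor product matrices. Our sampler combines these ideas. What we add is an exact formula for the importance weight, which shows that the errors of the two stages multiply, together with the resulting rates and their optimality.

The lower bounds use the standard technique of conditioning a Gaussian input on adaptive queries; see, e.g., [6]. The $\sqrt d/\varepsilon$ term parallels a bound of Meyer and Avron [11] for the different model of Kronecker matrix-vector queries.

## 2. Background

### 2.1. Notation

We write $\otimes$ for the Kronecker product and $\odot$ for the columnwise Kronecker product, or KRP. The Euclidean norm of a vector or tensor is $\|\cdot\|$. The orthogonal projector onto a subspace $V$ is $P_V$, and $e_i$ is a coordinate vector. The unfolding $F_{(1:j)}$ of a tensor $F$ has its first $j$ indices as row index and the others as column index, both ordered lexicographically.

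### 2.2. Tensor Train

Let $N=n_1\cdots n_d$. A TT representation of $A\in\mathbb R^{m\times N}$ consists of $d$ cores. Core $k$ has slices $A_k(i)\in\mathbb R^{r_{k-1}\times r_k}$ for $1\le i\le n_k$, where $r_0=m$ and $r_d=1$, and
$$A(x_d\otimes\cdots\otimes x_1)=A_1[x_1]\cdots A_d[x_d],\qquad A_k[x]=\sum_i x(i)A_k(i).$$
Every matrix has such a representation. A TT tensor is the case $m=1$. A tensor whose $j$th unfolding has rank at most $\rho_j\ge1$ for each $j$ has a representation with $r_j=\rho_j$ [13].

### 2.3. Core Contractions

A *right contraction* of core $k$ with a vector $w$ returns the products $A_k(i)w$ for all $i$. A *left contraction* with a vector $u$ returns all $u^TA_k(i)$. With $n=\max n_k$ and $r=\max r_k$, each costs $O(nr^2)$ operations. Applying a KRP with $\ell$ columns, or a TT sketch of rank $\ell$, takes $\ell$ contractions per core. We assume exact arithmetic throughout.

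## 3. Randomized Norm Estimation using Guided KRPs

The algorithm first sketches the cores from left to right. It then builds each column of the KRP from right to left, favoring directions in which the sketch is large and rescaling to stay unbiased.

### 3.1. Partial contractions

Let $G_0\in\mathbb R^{\ell\times m}$ and $G_k=[G_k(1)\ \cdots\ G_k(n_k)]\in\mathbb R^{\ell\times\ell n_k}$, $1\le k\le d-1$, have independent $\mathcal N(0,1/\ell)$ entries. We call $G=(G_0,\dots,G_{d-1})$ the *pilot*. Its partial contractions with $A$ are
$$L_0=G_0,\qquad L_k=\sum_{i=1}^{n_k}G_k(i)\,L_{k-1}A_k(i)\in\mathbb R^{\ell\times r_k}. \tag{3.1}$$
Up to scaling, this is the Gaussian TT sketch of [3].

### 3.2. Sampling Algorithm

For a nonzero matrix $M$, let $\mathcal D(M)$ be the distribution with density $\|Mx\|^2/\|M\|_F^2$ relative to the standard Gaussian measure. It is a mixture over the rows of $M$, and so is easy to sample. Choose a row with probability proportional to its squared norm, draw a standard Gaussian vector, and replace its coordinate in the direction of that row by an independent $\chi_3$ variable with a random sign.

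**Algorithm 1 (Guided KRP sketch).**
*Require:* the cores of $A\ne0$ and an integer $\ell\ge3$.
*Ensure:* the factors of $\Omega=\Omega_d\odot\cdots\odot\Omega_1$ and the sketch $A\Omega$.

1. Draw the pilot and compute $L_0,\dots,L_{d-1}$ by (3.1).
2. Independently for $j=1,\dots,\ell$, set $w_d=1$ and do the following for $k=d,\dots,1$:
   - Form $K_k=[A_k(1)w_k\ \cdots\ A_k(n_k)w_k]$ and $M_k=L_{k-1}K_k$.
   - Draw $x_k\sim\mathcal D(M_k)$ and set $\Omega_k(:,j)=\dfrac{\|M_k\|_F}{\|M_kx_k\|}\,x_k$.
   - Set $w_{k-1}=K_k\,\Omega_k(:,j)$.

   The final vector $w_0$ is column $j$ of $A\Omega$.

We show below that no division by zero occurs, almost surely. The excluded case $A=0$ is recognized by $M_d=0$.

**Computational cost.** The algorithm makes at most $2\ell$ contractions per core. The remaining work is $O(nr\ell^2)$ per core. For $\ell\le r$ the total is $O(dnr^2\ell)$, the same order as for a Gaussian KRP. For $\ell>r$ the exact norm can be computed within that cost. Table 1 compares the guarantees.

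**Table 1.** Contractions per core sufficient for relative error $\varepsilon$, up to constants. Here $t=\ln(2/\delta)$.

| Sketch | Contractions per core |
|---|---|
| Gaussian KRP [1] | $d^{O(d)}(\varepsilon^{-2}t^2+\varepsilon^{-1}t^d)$ |
| Gaussian KRP [2] | $2^{O(d)}(\varepsilon^{-2}t+\varepsilon^{-1}t^d)$ |
| Gaussian TT, TTStack [8] | $d\,\varepsilon^{-2}t$ |
| Guided KRP (Theorem 3.1) | $d\,t/\ln(1+\varepsilon\sqrt d)$ |

### 3.3. Analysis of norm estimate

**Theorem 3.1.** *Let $d\ge1$, let $A\in\mathbb R^{m\times N}$ be nonzero, and let $\Omega$ be produced by Algorithm 1 from any TT representation of $A$. Then $\mathbb E[\frac1\ell\Omega\Omega^T]=I_N$, so $\frac1\ell\|A\Omega\|_F^2$ is unbiased for $\|A\|_F^2$, and*
$$\operatorname{Var}\Big(\tfrac1\ell\|A\Omega\|_F^2\Big)\le\frac1\ell\left[\Big(1+\frac2{\ell-2}\Big)^d-1\right]\|A\|_F^4. \tag{3.2}$$
*Moreover, for $0<\varepsilon\le1$ and $0<\delta\le1$, the guarantee (1.1) holds whenever*
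$$\ell\ge\frac{16\,d\,\big(4+\ln(1/\delta)\big)}{\ln(1+\varepsilon\sqrt d)}. \tag{3.3}$$

The proof uses two facts from probability. The first is Rio's inequality [14]: independent centered random variables $Z_j$ satisfy
$$\Big\|\sum_jZ_j\Big\|_{L^p}^2\le(p-1)\sum_j\|Z_j\|_{L^p}^2,\qquad p\ge2. \tag{3.4}$$
The second concerns $\xi\sim\chi^2_\ell/\ell$ with $\ell\ge3$. For $|u|\le\ell/4$, the product formula for the gamma function gives
$$\mathbb E\xi^u\;\mathbb E\xi^{-u}=\frac{\Gamma(\frac\ell2+u)\Gamma(\frac\ell2-u)}{\Gamma(\frac\ell2)^2}=\prod_{j\ge0}\Big(1-\frac{u^2}{(\frac\ell2+j)^2}\Big)^{-1}\le e^{4u^2/\ell}. \tag{3.5}$$
The last step uses $-\ln(1-y)\le4y/3$ on $[0,1/4]$ and $\sum_{j\ge0}(\frac\ell2+j)^{-2}\le2/(\ell-1)\le3/\ell$.

*Proof of Theorem 3.1.* Rescale so that $\|A\|_F=1$. Let $\omega$ be a column of $\Omega$ and put $Y=\|A\omega\|^2$. We derive a formula for $Y$, bound its moments, and then average over the columns.

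**Step 1: The distribution of one column.** Let $\gamma$ be the standard Gaussian measure on tuples $x=(x_1,\dots,x_d)$. For a fixed $x$, define $v_d=1$, $v_{k-1}=A_k[x_k]v_k$, and
$$\widehat M_k=L_{k-1}[A_k(1)v_k\ \cdots\ A_k(n_k)v_k].$$
Put $z_0=v_0$ and $z_k=\operatorname{vec}(\widehat M_k)$ for $1\le k\le d$. The vector $z_k$ depends only on $G_0,\dots,G_{k-1}$ and $x_{k+1},\dots,x_d$. By (3.1),
$$\widehat M_kx_k=L_{k-1}v_{k-1}=G_{k-1}z_{k-1},\qquad1\le k\le d. \tag{3.6}$$

The vector $z_0=A(x_d\otimes\cdots\otimes x_1)$ is a nonzero polynomial in $x$, so $z_0\neq0$ for $\gamma$-almost every $x$. Fix such an $x$. By (3.6) and induction, every $z_k$ is nonzero almost surely. Define
$$\xi_k(x)=\frac{\|G_kz_k\|^2}{\|z_k\|^2},\qquad\Xi(x)=\prod_{k=0}^{d-1}\xi_k(x).$$
Given $G_0,\dots,G_{k-1}$, the variable $\xi_k(x)$ has distribution $\chi^2_\ell/\ell$. Thus $\Xi(x)$ is a product of $d$ independent variables with that distribution.

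By Fubini's theorem, for almost every pilot, all $z_k$ and $G_kz_k$ are nonzero for $\gamma$-almost every $x$. Fix such a pilot. Each draw in Algorithm 1 is absolutely continuous, so the algorithm avoids the exceptional null sets. Its vector $w_k$ is a positive multiple of $v_k$, and hence $M_k$ is a positive multiple of $\widehat M_k$. By (3.6), the tuple it draws has density
$$q(x)=\prod_{k=1}^d\frac{\|G_{k-1}z_{k-1}\|^2}{\|z_k\|^2}=\frac{\|z_0\|^2}{\|z_d\|^2}\,\Xi(x) \tag{3.7}$$
relative to $\gamma$, and $\omega=q(x)^{-1/2}\,x_d\otimes\cdots\otimes x_1$. Since $q>0$ almost everywhere, it cancels in the second moment of $\omega$. This gives $\mathbb E[\omega\omega^T\mid G]=I_N$ and $\mathbb E[Y\mid G]=1$.

Now let $\pi(dx)=\|z_0(x)\|^2\gamma(dx)$. This is a probability measure that does not depend on the pilot. Since $z_d$ does not depend on $x$, integrating (3.7) gives $\|z_d\|^2=\int\Xi\,d\pi$. From $Y=\|z_0\|^2/q$ we obtain
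$$Y(x)=\int\frac{\Xi(x')}{\Xi(x)}\,\pi(dx'),\qquad q(x)\,\gamma(dx)=\frac{\pi(dx)}{Y(x)}. \tag{3.8}$$

**Step 2: The variance.** By (3.8),
$$\mathbb EY^2=\iint\mathbb E\left[\frac{\Xi(x')}{\Xi(x)}\right]\pi(dx)\,\pi(dx').$$
Fix $x,x'$ and condition on $G_0,\dots,G_{k-1}$. Let $c$ be the cosine of the angle between $z_k(x)$ and $z_k(x')$. The ratio $\xi_k(x')/\xi_k(x)$ is distributed as $\|cg+\sqrt{1-c^2}\,g'\|^2/\|g\|^2$, with $g,g'$ independent standard Gaussian vectors in $\mathbb R^\ell$. Its conditional mean is
$$c^2+(1-c^2)\frac\ell{\ell-2}\le\frac\ell{\ell-2}.$$
Applying this for $k=d-1,\dots,0$ gives $\mathbb EY^2\le(\ell/(\ell-2))^d$. Given the pilot, the $\ell$ copies of $Y$ are independent with mean one. Their average therefore has variance $(\mathbb EY^2-1)/\ell$, which proves (3.2).

**Step 3: Higher moments.** Let $2\le p\le\ell/16$ and $\kappa=pd/\ell$. The function $f(y)=|y-1|^p/y$ is convex on $(0,\infty)$. Indeed, $a^2/y$ is jointly convex and is nondecreasing in $a\ge0$, and $a=|y-1|^{p/2}$ is convex in $y$. Put $S=\ln\Xi(x')-\ln\Xi(x)$. By (3.8) and Jensen's inequality,
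$$\mathbb E|Y-1|^p=\mathbb E\int f(Y(x))\,\pi(dx)\le\iint\mathbb Ef(e^S)\,\pi(dx)\,\pi(dx').$$
For fixed $x,x'$, the Cauchy-Schwarz inequality and (3.5) give
$$\mathbb Ee^{uS}\le\big(\mathbb E\xi^{2u}\,\mathbb E\xi^{-2u}\big)^{d/2}\le e^{8du^2/\ell},\qquad|u|\le\ell/8.$$
For every $\lambda>0$ we also have
$$f(e^S)\le|S|^pe^{p|S|}\le\Big(\frac p{e\lambda}\Big)^pe^{(p+\lambda)|S|}.$$
Choose $\lambda=p/(4\sqrt\kappa)=\frac14\sqrt{p\ell/d}\le\ell/16$. Then $p+\lambda\le\ell/8$ and $8d(p+\lambda)^2/\ell\le16p\kappa+p$. Using $e^{u|S|}\le e^{uS}+e^{-uS}$, we conclude that
$$\mathbb E|Y-1|^p\le2\big(4\sqrt\kappa\,e^{16\kappa}\big)^p. \tag{3.9}$$

**Step 4: Concentration.** Take $p=2+\frac12\ln(1/\delta)$. Condition (3.3) says that $32\kappa\le\ln(1+\varepsilon\sqrt d)$. This logarithm is at most $d$, so $p\le\ell/32$ and (3.9) applies.

Let $\bar Y=\frac1\ell\|A\Omega\|_F^2$. Apply (3.4) conditionally on the pilot, raise to the power $p/2$, and average over the pilot. Since $p/\ell=\kappa/d$,
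$$\mathbb E|\bar Y-1|^p\le\Big(\frac p\ell\Big)^{p/2}\mathbb E|Y-1|^p\le2\left(\frac{4\kappa e^{16\kappa}}{\sqrt d}\right)^p.$$
The inequality $ye^{y/2}\le e^y-1$ at $y=32\kappa$ gives $4\kappa e^{16\kappa}\le\varepsilon\sqrt d/8$. By Markov's inequality, $\Pr\{|\bar Y-1|>\varepsilon\}\le2\cdot8^{-p}\le\delta$. ∎

For $\ell\gg d$, the relative variance in (3.2) is about $2d/\ell^2$. One factor of $1/\ell$ comes from the pilot and the other from averaging. The gain is visible at small sizes. For $d=10$ and $\ell=50$, (3.2) bounds the relative standard deviation by $0.101$. With Gaussian factors, its worst-case value is $\sqrt{(3^d-1)/\ell}>34$ [9, 11].

The theorem gives an a posteriori check for any rounding method.

**Corollary 3.2.** *Let $\mathcal X$ and $\mathcal Y$ be TT tensors of order $d$ and the same shape, with mode sizes at most $n$ and ranks at most $r$. For $0<\varepsilon,\delta\le1$, the quantity $\|\mathcal X-\mathcal Y\|^2$ can be estimated to relative error $\varepsilon$, with probability at least $1-\delta$, in*
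$$O\!\left(\frac{d^2nr^2\ln(2/\delta)}{\ln(1+\varepsilon\sqrt d)}\right)$$
*operations.*

*Proof.* The difference has an explicit TT representation with ranks at most $2r$ [13]. Let $\ell$ be the least integer satisfying (3.3). Apply Algorithm 1 if $\ell\le2r$, and compute the norm exactly otherwise. ∎

**Residual error estimation.** Each residual tested by the adaptive rounding algorithm of [1] consists of one projected core followed by unmodified cores of the input. Theorem 3.1 therefore applies to it. However, the guided sketch is tailored to one matrix, so each residual needs its own run of Algorithm 1. Corollary 3.2 checks the final result with a single run.

## 4. Lower Bounds

A *contraction algorithm* knows the dimensions of the cores and accesses their entries only through left and right contractions. It may be randomized and adaptive, it may distribute its contractions unevenly among the cores, and all other computation is free. Algorithm 1 and the other methods in Table 1 are of this kind.

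**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $d\ge3$ and $0<\varepsilon\le1/2$. Suppose a contraction algorithm makes at most $Q$ contractions in total and, for every TT representation of a tensor $\mathcal X$ of order $d$, estimates $\|\mathcal X\|^2$ to relative error $\varepsilon$ with probability at least $2/3$. Then*
$$Q\ge c\,d\left(\frac{\sqrt d}\varepsilon+\frac d{\ln d}\right).$$

We need two lemmas, proved in Appendix A. The first is standard.

**Lemma 4.2.** *Let $g\sim\mathcal N(\mu,I)$. A deterministic algorithm observes a bounded number of adaptively chosen inner products $\langle y,g\rangle$. Let $\mathcal M$ be the span of the chosen vectors $y$.*

*(i) If $\mu=0$, then given the observations, $P_{\mathcal M}g$ is known and $g-P_{\mathcal M}g$ is standard Gaussian on $\mathcal M^\perp$.*

*(ii) For every $\tau>0$ and every event $E$ determined by the observations,*
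$$\Pr\nolimits_0(E)\le\Pr\nolimits_\mu(E)+\tau/2+\Pr\nolimits_0\{\|P_{\mathcal M}\mu\|>\tau\}.$$

**Lemma 4.3.** *Let $H$ be the space of $h$-way tensors with mode sizes $n$, where $h\ge2$. Let $a\in H$ be the outer product of $h$ independent standard Gaussian vectors. Let $\rho_1,\dots,\rho_{h-1}$ be positive integers with sum at most $R$. If $\mathcal F\subseteq H$ is a subspace with $\operatorname{rank}F_{(1:j)}\le\rho_j$ for all $F\in\mathcal F$ and all $j$, then*
$$\mathbb E\|P_{\mathcal F}a\|\le hnR^2\exp\big(-c_1(h-1)^2/R\big),$$
*where $c_1>0$ is an absolute constant.*

We also use the fact that a log-concave density $\phi$ on $\mathbb R$ with variance $v$ satisfies
$$\tfrac1{12}\le v\,\|\phi\|_\infty^2\le1; \tag{4.1}$$
see [5]. Convolution preserves log-concavity.

*Proof of Theorem 4.1.* Step 1 shows $Q=\Omega(d^{3/2}/\varepsilon)$, and Steps 2–4 show $Q=\Omega(d^2/\ln d)$. Since $Q\ge1$, we may assume in each case that the claimed bound exceeds any given absolute constant. We apply Lemma 4.2 conditionally on the internal randomness of the algorithm.

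**Step 1: The high-accuracy bound.** Put $h=\lfloor d/3\rfloor$ and $r=\lfloor\sqrt h/(84\varepsilon)\rfloor$. We may assume $r\ge3$. Let $B_1,\dots,B_h$ be independent $r\times r$ standard Gaussian matrices. Represent each $B_j$ by three consecutive cores: one with slices $e_i^T$, one with the single slice $B_j$, and one with slices $e_i$. Set any remaining cores equal to the scalar $1$. Then $\|\mathcal X\|^2=\prod_j\|B_j\|_F^2$, and the only informative contractions are products of $B_j$ or $B_j^T$ with a vector.

Suppose $Q\le hr/4$, and condition on the observations. Let $V_j$ and $W_j$ be the spans of the left and right vectors applied to $B_j$. By Lemma 4.2(i), the variables $\|B_j\|_F^2$ are conditionally independent and distributed as $\beta_j+\chi^2_{\nu_j}$. Here $\beta_j\ge0$ is known and $\nu_j=(r-\dim V_j)(r-\dim W_j)$. Write $\alpha_j=\beta_j+\nu_j$ for the conditional mean, so that $\mathbb E\alpha_j=r^2$.

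Let $J$ index the matrices that received at most $r/2$ contractions. Then $|J|\ge h/2$, and $\nu_j\ge r^2/4>2$ for $j\in J$.

Let $\phi_\nu$ be the density of $\chi^2_\nu$. For $j\in J$, the variable $T_j=\ln\|B_j\|_F^2$ has conditional density $e^t\phi_{\nu_j}(e^t-\beta_j)$. This is log-concave because $\ln(e^t-\beta_j)$ and $-e^t$ are concave. The identity $y\phi_\nu(y)=\nu\phi_{\nu+2}(y)$ and (4.1) bound this density by
$$\beta_j\|\phi_{\nu_j}\|_\infty+\nu_j\|\phi_{\nu_j+2}\|_\infty\le\frac{\alpha_j}{\sqrt{2\nu_j}}.$$
The lower bound in (4.1) now gives $\operatorname{Var}T_j\ge r^2/(24\alpha_j^2)$. By convexity of $\alpha\mapsto\alpha^{-2}$,
$$\sum_{j\in J}\operatorname{Var}T_j\ge\frac{r^2h^3}{192\,(\sum_{j=1}^h\alpha_j)^2}.$$
Hence $\sum_{j\in J}T_j$ has conditional density at most $14\sum_j\alpha_j/(rh^{3/2})$, again by (4.1). Adding the other independent terms shows the same for $\ln\|\mathcal X\|^2$.

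The algorithm succeeds only if $\ln\|\mathcal X\|^2$ lies in an interval determined by its output, of length $\ln\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon$. Averaging over the observations bounds the success probability by $42\varepsilon r/\sqrt h\le1/2$. This contradiction shows $Q>hr/4=\Omega(d^{3/2}/\varepsilon)$.

**Step 2: Splitting a tensor among the cores.** For the second bound, put $h=\lfloor(d+1)/2\rfloor$ and $n=h^2$, and take $H$ and $a$ as in Lemma 4.3. We use additive secret sharing to ensure that the algorithm learns essentially only inner products of $\mathcal X$ with tensors of low TT rank.

Given $C_1,\dots,C_{h-1}\in H$, define cores by the slices
$$A_{2j-1}(i)=\begin{bmatrix}I_{n^{j-1}}\otimes e_i^T&0\\0&e_i\otimes I_{n^{h-j}}\end{bmatrix}\quad(1\le j\le h,\ 1\le i\le n),$$
$$A_{2j}(1)=\begin{bmatrix}I_{n^j}&(C_j)_{(1:j)}\\0&I_{n^{h-j}}\end{bmatrix}\quad(1\le j\le h-1).$$
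The even cores have mode size one. Keep only the first block row of core $1$ and the second block column of core $2h-1$. If $d=2h$, append the scalar core $1$. The product of the slices is the upper right block of a product of block triangular matrices, namely
$$\sum_{j=1}^{h-1}(e_{i_1}\otimes\cdots\otimes e_{i_j})^T(C_j)_{(1:j)}(e_{i_{j+1}}\otimes\cdots\otimes e_{i_h}).$$
So, ignoring modes of size one, these cores represent $\mathcal X=\sum_jC_j$.

For $g=(X,D_1,\dots,D_{h-2})\in H^{h-1}$ and $\sigma>0$, set $D_{h-1}=0$ and
$$C_1=X+\sigma D_1,\qquad C_j=\sigma(D_j-D_{j-1})\quad(2\le j\le h-1).$$
Then $\mathcal X=X$. We compare the null distribution $g\sim\mathcal N(0,I)$ with the alternative in which $a$ is drawn first and $g\sim\mathcal N(2\tilde a,I)$, where $\tilde a=(a,0,\dots,0)$.

The variable $\|a\|^2/n^h$ has mean $1$ and variance $(1+2/n)^h-1$, which tends to $0$ as $h\to\infty$. It follows that $\|X\|^2/n^h$ tends in probability to $1$ under the null and to $5$ under the alternative. Let $E$ be the event that the estimate is at most $2n^h$. Since $\varepsilon\le1/2$, correctness of the algorithm implies
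$$\Pr\nolimits_{\rm null}(E)-\Pr\nolimits_{\rm alt}(E)\ge1/3-o(1), \tag{4.2}$$
uniformly in $\sigma$.

**Step 3: What the contractions reveal.** The odd cores carry no information. Left and right contractions of core $2j$ reveal only products $v^T(C_j)_{(1:j)}$ and $(C_j)_{(1:j)}w$. Let $V_j$ and $W_j$ be the spans of these vectors $v$ and $w$. Call any family of subspaces $(V_j,W_j)_{j<h}$ of total dimension at most $Q$ a *configuration*, and define
$$\mathcal E_j=\{F\in H:(I-P_{V_j})F_{(1:j)}(I-P_{W_j})=0\}.$$
Every observation of $C_j$ is an inner product with an element of $\mathcal E_j$. Also,
$$\sum_{j=1}^{h-1}\langle F_j,C_j\rangle=\langle F_1,X\rangle+\sigma\sum_{j=1}^{h-2}\langle F_j-F_{j+1},D_j\rangle.$$
Thus every observation is an inner product of $g$ with an element of
$$\mathcal M_\sigma=\big\{\big(F_1,\ \sigma(F_1-F_2),\ \dots,\ \sigma(F_{h-2}-F_{h-1})\big):F_j\in\mathcal E_j\big\}.$$

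Suppose $Q\le c_1h^2/(64\ln h)$. For any configuration, the subspace $\mathcal F=\bigcap_j\mathcal E_j$ satisfies the hypothesis of Lemma 4.3 with $\rho_j=\dim V_j+\dim W_j+1$ and $R=Q+h$. For large $h$ we have $R\le c_1h^2/(32\ln h)\le h^2$ and $(h-1)^2\ge h^2/4$. Therefore
$$\mathbb E\|P_{\mathcal F}a\|\le h^7e^{-8\ln h}=1/h. \tag{4.3}$$

**Step 4: Choosing $\sigma$.** Fix such an $h$. We claim that some $\sigma$ satisfies
$$\mathbb E\|P_{\mathcal M_\sigma}\tilde a\|\le2/h\quad\text{for every configuration.} \tag{4.4}$$
Otherwise, take $\sigma_t\to\infty$ and a violating configuration for each $t$, with subspace $\mathcal M^t$. By compactness, we may assume that the projectors onto $V_j$ and $W_j$ converge. Their limits define a configuration, with intersection $\mathcal F$.

For fixed $a$, choose a vector in the unit ball of $\mathcal M^t$, generated by $F_1^t,\dots,F_{h-1}^t$, such that $\langle F_1^t,a\rangle=\|P_{\mathcal M^t}\tilde a\|$. Then $\|F_1^t\|\le1$ and $\|F_1^t-F_j^t\|\le h/\sigma_t$. The equations defining $\mathcal E_j$ pass to the limit, so every limit point of $F_1^t$ lies in the unit ball of $\mathcal F$. Hence
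$$\limsup_t\|P_{\mathcal M^t}\tilde a\|\le\|P_{\mathcal F}a\|.$$
All terms are bounded by the integrable variable $\|a\|$. The reverse Fatou lemma gives $\mathbb E\|P_{\mathcal F}a\|\ge2/h$, contradicting (4.3). This proves (4.4).

Use this $\sigma$. Under the null distribution, the configuration produced by the algorithm is independent of $a$. Apply Lemma 4.2(ii) with $\mu=2\tilde a$ and $\tau=1/4$, average over $a$, and use (4.4) with Markov's inequality. The result is
$$\Pr\nolimits_{\rm null}(E)-\Pr\nolimits_{\rm alt}(E)\le1/8+16/h.$$
For large $h$ this contradicts (4.2). Hence $Q=\Omega(d^2/\ln d)$. ∎

**Remark 4.4 (Scope).** Theorem 4.1 counts contractions, not arithmetic operations. The inputs in Step 1 have ranks $O(\sqrt d/\varepsilon)$. Those in Steps 2–4 have exponentially large ranks. The $d/\ln d$ bound therefore rules out improvements that, like Theorem 3.1, are independent of the ranks.

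## 5. Conclusion

A pilot sketch reduces the number of KRP columns needed for norm estimation from exponential to sublinear in the tensor order. It also improves the dependence on the accuracy to $1/\varepsilon$ and on the failure probability to $\ln(1/\delta)$. At fixed confidence, the number of core contractions is optimal outside the range $d^{-1/2}\ll\varepsilon\le d^{-1/2+o(1)}$.

The exact complexity in that range and the optimal dependence on $\delta$ remain open. We have not tested the method numerically. It would also be useful to know whether one guided sketch can serve all the residuals that arise during adaptive rounding.

## Appendix A. Proofs of the Lemmas

*Proof of Lemma 4.2.* By Gram-Schmidt orthogonalization, we may assume that the measurement vectors $y_1,y_2,\dots$ are orthonormal, each determined by the earlier answers. Components of a standard Gaussian vector along orthogonal subspaces are independent. By induction, given the answers so far, the component of $g-\mu$ orthogonal to the measurement vectors is standard Gaussian on that complement. This proves (i). It also shows that answer $t$ has conditional distribution $\mathcal N(\langle y_t,\mu\rangle,1)$.

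For (ii), modify the algorithm to abort just before any measurement that would make $\sum_t\langle y_t,\mu\rangle^2$ exceed $\tau^2$. By the chain rule, the Kullback-Leibler divergence between its observations under means $0$ and $\mu$ is at most $\tau^2/2$. By Pinsker's inequality, their total variation distance is at most $\tau/2$. Apply this to the event that no abort occurs and $E$ holds. An abort occurs exactly when the original algorithm would end with $\|P_{\mathcal M}\mu\|>\tau$, which gives (ii). ∎

*Proof of Lemma 4.3.* Every element of $\mathcal F$ has a TT representation with ranks $\rho_j$. Thus $\mathcal F$ lies in the image of a polynomial map in at most $hnR^2$ variables, and $\dim\mathcal F\le hnR^2$.

Let $a_1,\dots,a_h$ be the factors of $a$. Fix a unit tensor $F\in\mathcal F$, and let $F^{[j]}$ be its contraction with $a_1,\dots,a_j$, with $F^{[0]}=F$. For $1\le j<h$, condition on $a_1,\dots,a_{j-1}$. Then $F^{[j]}$ is a centered Gaussian vector in the row space of $F_{(1:j)}$, with expected squared norm $\|F^{[j-1]}\|^2$. It is therefore distributed as $Kg$, where $g$ is standard Gaussian in $\mathbb R^{\rho_j}$ and $\|K\|_F=\|F^{[j-1]}\|$. The length and direction of $g$ are independent, so
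$$\mathbb E\|Kg\|\le\mathbb E\|g\|\,\frac{\|K\|_F}{\sqrt{\rho_j}}=\Big(1-\frac{\operatorname{Var}\chi_{\rho_j}}{\rho_j}\Big)^{1/2}\|K\|_F\le e^{-c_1/\rho_j}\|F^{[j-1]}\|.$$
Here $c_1=\frac12\inf_{\rho\ge1}\operatorname{Var}\chi_\rho$, which is positive because $\operatorname{Var}\chi_\rho\to1/2$. For the last mode, $\mathbb E|F^{[h]}|\le\mathbb E\|F^{[h-1]}\|$. Iterating and applying the Cauchy-Schwarz inequality gives
$$\mathbb E|\langle F,a\rangle|\le\exp\Big(-c_1\sum_{j<h}\rho_j^{-1}\Big)\le\exp\big(-c_1(h-1)^2/R\big).$$
Finally, $\|P_{\mathcal F}a\|$ is at most the sum of $|\langle F,a\rangle|$ over an orthonormal basis of $\mathcal F$. ∎
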